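# Noise Thresholds for Convex Envelopes on Overlapping Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low rank matrix with missing entries can be estimated by covering the observations with complete blocks and convexifying the rank constraint on each block. We ask how much noise this relaxation tolerates before it stops returning the least squares solution, and show that the answer depends on the layout of the blocks. For a chain with bounded, non-degenerate overlaps, the relaxation is tight below a relative noise level that is independent of the number of blocks, their sizes and their condition numbers. For a planar mosaic no such level exists. We study the all-ones matrix observed on $K$ blocks of size $2\times2$ that tile a square. For Gaussian noise with standard deviation $\sigma=O(1/\log K)$ there is a sharp threshold at $\sigma\log K=\sqrt{\pi/2}$, which arises because the Lagrange multipliers approximate a Gaussian free field. For worst case noise the threshold has order $K^{-1/2}$. At a constant multiple of either threshold every block-separable bound fails on this mosaic, including the sparse moment-SOS hierarchy on the blocks at any order.

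## 1 Introduction

Least squares approximation by a low rank matrix is solved by the singular value decomposition (SVD) when all entries are known, and is NP-hard when some are missing [1]. In structure from motion the known entries are far from random, but they can often be covered by complete sub-blocks. Larsson, Olsson, Bylow and Kahl [2] exploit this by convexifying each block separately, and Larsson and Olsson [3] adapt the method to a known target rank $r$.

Let $\mathcal P_i$, $i=1,\dots,K$, extract the blocks, let $\Omega$ be their union, and let $n_e$ be the number of blocks containing the entry $e$. Given measurements $M$ and weights $w_e\ge n_e$, put
$$F(X)=\sum_{e\in\Omega}w_e(X_e-M_e)^2,\qquad X\in\mathbb R^\Omega. \tag{1}$$
The choice in [2, 3] is $w=n$, while a constant $w$ gives ordinary least squares. The block problem is
$$\min_X F(X)\quad\text{s.t.}\quad \operatorname{rank}(\mathcal P_iX)\le r,\quad i=1,\dots,K. \tag{2}$$
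The convex envelope of $\|Y\|_F^2$ restricted to rank at most $r$ is [3, 4, 5]
$$\varphi(Y)=\max_Z\ 2\langle Y,Z\rangle-\sum_{k\le r}\sigma_k^2(Z). \tag{3}$$
The regularizer $\mathcal R(Y)=\varphi(Y)-\|Y\|_F^2$ is non-negative and vanishes when $\operatorname{rank}(Y)\le r$. The block relaxation minimizes the convex function
$$f_{\mathcal R}(X)=F(X)+\sum_{i=1}^K\mathcal R(\mathcal P_iX). \tag{4}$$
We call it *tight* if its optimal value equals that of (2).

In [3] the relaxation works well in experiments, and a trust region method is proposed for large noise. Tightness can be checked after the fact from a dual solution [4]. Cifuentes et al. [6] prove that semidefinite relaxations of regular nearest point problems are tight in a problem dependent neighborhood of noise free data. Other recovery guarantees rest on restricted isometry type assumptions [7] or on random sampling [8]. For overlapping blocks there are error bounds for estimators that align local factorizations [9, 10, 11], but these estimators do not solve the least squares problem. We know of no result that says how the noise tolerated by (4) scales with the number of blocks.

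Every term of (4) involves one block, so one might expect that a good signal to noise ratio in each block suffices. In this paper we show that this is true in one dimension and false in two.

- For chains with bounded, non-degenerate overlaps and any rank, (4) finds the global least squares solution under a noise bound that does not depend on $K$ (Theorem 1).
- For a square mosaic of $2\times2$ blocks with constant rank one signal and Gaussian noise of size $O(1/\log K)$, tightness is lost at $\sigma\log K=\sqrt{\pi/2}$ (Theorem 2).
- The worst case threshold of this mosaic has order $K^{-1/2}$. Failure at that order also occurs for every rank and with large overlaps (Theorem 3).
- On the rank one mosaic, arbitrary non-linear multipliers between the blocks improve these thresholds by at most a constant factor (Theorem 4).

As in the analysis of semidefinite relaxations for synchronization [12], we estimate a dual certificate. On the mosaic the certificate is a stream function of the residual, similar to the flux corrector in stochastic homogenization [13]. It can be large although every residual is small.

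**Notation.** We write $\sigma_k(Y)$ for the singular values, and $\|Y\|_2$, $\|Y\|_F$, $\|Y\|_*$ for the spectral, Frobenius and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The elementwise product is $\odot$, and division by a weight is also elementwise. The adjoint $\mathcal P_i^*$ pads with zeros. A matrix $N$ is *normal* at a rank $r$ matrix $Y$ if $Y^TN=0$ and $NY^T=0$, that is, if it is orthogonal to the tangent space of the rank $r$ matrices at $Y$. The positive constants $c$ and $C$ may change from line to line.

## 2 The Optimality Certificate

The following is the block version of the optimality condition in [4].

**Lemma 1.** *Suppose that every $\mathcal P_iX$ has rank $r$. Then $X$ minimizes (4) if and only if there are matrices $N_i$, normal at $\mathcal P_iX$, such that*
$$\sum_i\mathcal P_i^*N_i=w\odot(M-X),\qquad \|N_i\|_2\le\sigma_r(\mathcal P_iX). \tag{5}$$
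*If all the inequalities are strict, the minimizer is unique.*

*Proof.* Let $Y$ have rank $r$, so that $\varphi(Y)=\|Y\|_F^2$. By (3), $2Z\in\partial\varphi(Y)$ exactly when $\|Z-Y\|_F^2=\sum_{k>r}\sigma_k^2(Z)$. By the Eckart–Young theorem this means that $N=Z-Y$ is normal at $Y$ and $\|N\|_2\le\sigma_r(Y)$. Now $f_{\mathcal R}$ is the sum of the terms $\varphi(\mathcal P_iX)$ and the convex quadratic $F(X)-\sum_i\|\mathcal P_iX\|_F^2$. Hence $0\in\partial f_{\mathcal R}(X)$ is equivalent to (5).

Put $Z_i=\mathcal P_iX+N_i$. At any other minimizer $X'$ every subgradient inequality is an equality, so $\mathcal P_iX'\in\partial\varphi^*(2Z_i)$. Under strict inequality we have $\sigma_r(Z_i)>\sigma_{r+1}(Z_i)$, and $\varphi^*$ is differentiable at $2Z_i$. Therefore $X'=X$. □

In [3] the hard constraint is replaced by the penalty $\mu\max(r,\operatorname{rank})$ with $\mu$ large. Up to a constant, its regularizer lies between $0$ and $\mathcal R$. So whenever (4) is not tight, no minimizer for finite $\mu$ is feasible for (2). Conversely, the sufficiency part of the proof applies to any $\mu>\max_i\|N_i\|_2^2$.

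## 3 Chains of Blocks

Let $M=A+E$ on $\Omega$, where $A=UV^T$ and the factors have $r$ columns. Block $i$ has row set $R_i$ and column set $S_i$. We make three assumptions.

1. Each row and each column belongs to between $1$ and $d$ blocks, and these blocks are consecutive.
2. $\sigma_r(\mathcal P_iA)\ge s>0$ for all $i$.
3. There is $\gamma\in(0,1]$ such that, for $|i-j|=1$ and all $a\in\mathbb R^r$,
$$\|U_{R_i\cap R_j}a\|\ge\gamma\|U_{R_i}a\|,\qquad \|V_{S_i\cap S_j}a\|\ge\gamma\|V_{S_i}a\|. \tag{6}$$

Condition (6) does not depend on the choice of factorization.

**Theorem 1.** *There are $c,C>0$, depending only on $d$ and $\gamma$, with the following property. Under Assumptions 1–3, let $w=n$ or $w\equiv d$, and suppose that*
$$\varepsilon:=\max_i\|\mathcal P_iE\|_2\le cs/\sqrt r.$$
*Then (4) has a unique minimizer $X$. It extends to a rank $r$ matrix that minimizes $F$ over all matrices of rank at most $r$, and $\|\mathcal P_i(X-A)\|_F\le C\sqrt r\,\varepsilon$ for all $i$.*

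For fixed $r$ the order is optimal, since even with one block, noise of norm $s/2$ can destroy uniqueness. The largest singular values play no role, so the theorem allows a dominant singular value as in the experiments of [3]. For Gaussian noise and blocks of fixed size it allows $\sigma$ of order $s/\sqrt{\log K}$.

In the rest of this section we scale so that $s=1$, and constants depend only on $d$ and $\gamma$.

### 3.1 The Linearized Problem

Let $O_i$ be the overlap of blocks $i$ and $i+1$. By (6), $\sigma_r(A|_{O_i})\ge\gamma^2$. Let $T_i$ and $T_i'$ be the tangent spaces of the rank $r$ matrices at $\mathcal P_iA$ and at $A|_{O_i}$. Put $T=\bigoplus T_i$ and $T'=\bigoplus T_i'$, and let $\Pi$ with a subscript denote orthogonal projection. For a tuple of blocks $Y=(Y_i)$ define
$$(\mathcal BY)_i=\Pi_{T_i'}\big(Y_i|_{O_i}-Y_{i+1}|_{O_i}\big). \tag{7}$$
The projection removes the overlap constraints that are redundant for blocks of rank $r$.

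**Lemma 2.** *The map $\mathcal B:T\to T'$ has a right inverse of norm at most $2d\gamma^{-d}$.*

*Proof.* Write $O_i=R'\times S'$ and let $\zeta\in T_i'$. Decompose $\zeta=\alpha V_{S'}^T+U_{R'}\beta^T$ into two orthogonal terms. Pad $\alpha$ and $\beta$ with zero rows and put $Z=\alpha V^T+U\beta^T$. Define $Y_k=\mathcal P_kZ\in T_k$ for $k\le i$, and $Y_k=0$ for $k>i$. Then $\mathcal BY$ equals $\zeta$ in position $i$ and is zero elsewhere.

By Assumption 1, $Y_k=0$ for $k\le i-d$. For $i-d<k\le i$, repeated use of (6) gives $\|V_{S_k}a\|\le\gamma^{-d}\|V_{S'}a\|$, and likewise for $U$. Hence $\|Y_k\|_F\le2\gamma^{-d}\|\zeta\|_F$. When we sum over $i$, each block receives at most $d$ contributions, which gives the bound. □

Let $\omega=w/n$, so that $1\le\omega\le d$. On $T\oplus T'$ define the self-adjoint operator
$$\mathcal L(\tau,\Lambda)=\big(\Pi_T(\omega\odot\tau+\mathcal B^*\Lambda),\ \mathcal B\tau\big) \tag{8}$$
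and the norm $|(\tau,\Lambda)|_\infty=\max_i(\|\tau_i\|_F+\|\Lambda_i\|_F)$, where $\Lambda_K=0$. The next proof uses the decay of inverses of band matrices [14]; see [15] for a similar use in sensitivity analysis.

**Lemma 3.** *The operator $\mathcal L$ is invertible, and $\mathcal L^{-1}$ has norm at most $C$ with respect to $|\cdot|_\infty$.*

*Proof.* We first use Euclidean norms. If $\mathcal L(\tau,\Lambda)=(u,v)$, Lemma 2 gives $\|\Lambda\|\le C(\|u\|+\|\tau\|)$. Moreover $\|\tau\|^2\le\langle\tau,u\rangle-\langle v,\Lambda\rangle$. Together these show that $\|\mathcal L^{-1}\|\le C$.

With $m=d+2\ge\|\mathcal L\|$ we can therefore write
$$\mathcal L^{-1}=m^{-2}\sum_{k\ge0}\mathcal L\,(I-m^{-2}\mathcal L^2)^k,$$
where the $k$th term has norm at most $C(1-c)^k$. Since $\mathcal L$ is block tridiagonal in the variables $(\tau_i,\Lambda_i)$, this term has bandwidth at most $2k+1$. Its norm with respect to $|\cdot|_\infty$ is thus at most $C(4k+3)(1-c)^k$, which is summable. □

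### 3.2 Construction of the Solution

*Proof of Theorem 1.* Use singular bases in which $\mathcal P_iA=\operatorname{diag}(\Sigma,0)$. For $\tau\in T_i$ with $\|\tau\|_F\le1/2$, put
$$\tau=\begin{pmatrix}\tau_{11}&\tau_{12}\\ \tau_{21}&0\end{pmatrix},\qquad \nu(\tau)=\begin{pmatrix}0&0\\0&\tau_{21}(\Sigma+\tau_{11})^{-1}\tau_{12}\end{pmatrix}. \tag{9}$$
By the Schur complement formula, $\mathcal P_iA+\tau+\nu(\tau)$ is the only matrix of rank at most $r$ whose projection onto $T_i$ is $\mathcal P_iA+\tau$. We have $\nu(0)=0$ and $D\nu(0)=0$. Each term of $D^2\nu(\tau)[a,b]$ is a product of one block of $a$, one block of $b$, and factors of spectral norm at most $2$. Therefore
$$\|D^2\nu(\tau)[a,b]\|_*\le C\|a\|_F\|b\|_F. \tag{10}$$

Given $(\tau,\Lambda)$, define
$$X_i=\mathcal P_iA+\tau_i+\nu(\tau_i),\qquad N_i=\omega\odot(\mathcal P_iM-X_i)-(\mathcal B^*\Lambda)_i.$$
The matrix $N_i$ is normal at $X_i$ exactly when $\Pi_{T_i}N_i+D\nu(\tau_i)^*N_i=0$. These conditions, together with $\mathcal B(\tau+\nu(\tau))=0$, can be written blockwise as
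$$\mathcal L(\tau,\Lambda)=\Big(\Pi_T\big(\omega\odot(E-\nu(\tau))\big)+D\nu(\tau)^*N,\ -\mathcal B\nu(\tau)\Big). \tag{11}$$

Group the rows of block $i$ by the set of blocks that contain them, and do the same for the columns. There are at most $d^2$ groups of each kind, and $\omega$ is constant on each product of groups. Hence $\|\omega\odot\mathcal P_iE\|_2\le C\varepsilon$. Since $\|\Pi_{T_i}Y\|_F\le\sqrt{2r}\|Y\|_2$, the right side of (11) has norm at most $C\sqrt r\varepsilon$ at the origin.

On the ball $|(\tau,\Lambda)|_\infty\le\delta\le1/2$ we have $\|N_i\|_2\le C(\varepsilon+\delta)$. By (10), the right side of (11) is then Lipschitz with constant $C(\varepsilon+\delta)$. If $c$ is small, Lemma 3 and the contraction principle give a solution with $\delta=C\sqrt r\varepsilon$.

The matrices $X_i|_{O_i}$ and $X_{i+1}|_{O_i}$ have rank at most $r$, lie within $C\delta<\gamma^2/2$ of $A|_{O_i}$, and have the same projection onto $T_i'$. By the Schur complement formula they are equal. The blocks containing a given entry are consecutive, so $X_i=\mathcal P_iX$ for a single $X\in\mathbb R^\Omega$. The terms $\mathcal P_i^*(\mathcal B^*\Lambda)_i$ sum to zero, which gives the equation in (5). Also $\|N_i\|_2\le C\delta<\sigma_r(X_i)$. By Lemma 1, $X$ is the unique minimizer of (4), and so it solves (2).

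It remains to extend $X$. Suppose that its first $i$ blocks have a common factorization with $r$ columns. The overlap $X|_{O_i}$ has rank $r$, so a change of basis makes a factorization of block $i+1$ agree with it on $R_i\cap R_{i+1}$ and $S_i\cap S_{i+1}$. No other row or column of block $i+1$ has occurred earlier. Induction gives a rank $r$ extension. It is optimal because every matrix of rank at most $r$ is feasible for (2). □

## 4 Planar Mosaics

We now arrange the blocks in two dimensions. In the grid graph on $\{0,\dots,L\}^2$, let the even vertices be rows and the odd vertices be columns. The edges are the observed entries. Each of the $K=L^2$ unit squares, or *faces*, is a complete $2\times2$ block. We take $r=1$, $w=n\in\{1,2\}$ and
$$M_e=1+\xi_e.$$
A single strip of faces satisfies the assumptions of Theorem 1 with $s=d=2$ and $\gamma=1/\sqrt2$. The whole square behaves differently.

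**Theorem 2.** *Let the $\xi_e$ be independent $\mathcal N(0,\sigma^2)$, and let $L\to\infty$ with $\sigma\log K\to a\in[0,\infty)$. With probability tending to one, (2) has a unique solution, and this solution extends to a rank one matrix. The probability that (4) is tight tends to $1$ if $a<\sqrt{\pi/2}$, and to $0$ if $a>\sqrt{\pi/2}$.*

At this threshold the largest noise entry tends to zero. The proof occupies Sections 4.1–4.4.

### 4.1 The Multiplier Field

Orient each edge from its row to its column. Let $s_{pe}=1$ if the face $p$ borders $e$ on the left, $s_{pe}=-1$ if it borders $e$ on the right, and $s_{pe}=0$ otherwise. The signs alternate around a face, so they distinguish the two diagonals of the block. For a function $\psi$ on the faces define
$$(\nabla\psi)_e=\sum_ps_{pe}\psi_p.$$
The map $\nabla$ is injective, and $\nabla^*\mathbf 1=0$.

A positive vector $x$ is feasible for (2) exactly when $\nabla^*\log x=0$. In that case $\log x$ is a row term plus a column term, so $x$ extends to a rank one matrix. Let $\rho_p$ be the common value of the two diagonal products in block $p$. The normal matrices at this block are $N_p=\psi_p(s_{pe}/x_e)_{e\in p}$, and $\|N_p\|_2=\sigma_1(\mathcal P_px)|\psi_p|/\rho_p$. Thus (5) becomes
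$$\nabla\psi=w\odot y,\quad\text{where } y_e=x_e(1+\xi_e-x_e), \tag{12}$$
together with
$$|\psi_p|\le\rho_p\quad\text{for all }p. \tag{13}$$

For scalars $|\xi|,|y|\le\eta_0$, where $\eta_0$ is a small absolute constant, the equation $x(1+\xi-x)=y$ has a root near $1$. It satisfies $\log x=\xi-y+q_0(\xi,y)$, where $q_0$ is smooth and vanishes to second order at the origin. Given $\eta\le\eta_0$, let $q$ be $q_0$ with both arguments clipped to $[-\eta,\eta]$. Then
$$|q(u)-q(u')|\le C\min(\eta,|u|+|u'|)\,|u-u'|,\qquad u,u'\in\mathbb R^2. \tag{14}$$

Put $H=\nabla^*w^{-1}\nabla$ and $G=H^{-1}$. With $q$ applied entrywise, consider the system
$$\psi=G\nabla^*\big(\xi+q(\xi,y)\big),\qquad y=\nabla\psi/w. \tag{15}$$
The operator $w^{-1}\nabla G\nabla^*$ is an orthogonal projection for the $w$-weighted inner product, so its Euclidean norm is at most $\sqrt2$. By contraction, (15) has a unique solution for every $\xi$. The map $\xi\mapsto y$ is 2-Lipschitz and vanishes at zero.

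If $\|\xi\|_\infty,\|y\|_\infty\le\eta$, no clipping occurs. The corresponding roots $x_e=1+O(\eta)$ then satisfy $\nabla^*\log x=0$ and (12). We call $x$ the *candidate*. By Lemma 1, it minimizes (4) if and only if (13) holds.

We need two bounds on $G$. Index the faces by $\{1,\dots,L\}^2$. The eigenvectors and eigenvalues of $H$ are
$$\sin\frac{\pi j(p_1-\frac12)}L\,\sin\frac{\pi k(p_2-\frac12)}L,\qquad 2-\cos\frac{\pi j}L-\cos\frac{\pi k}L,\qquad 1\le j,k\le L.$$
It follows that, for $L\ge2$,
$$L^{-C}\le G_{op}\le C\log L,\qquad \sum_pG_{op}^2\le CL^2. \tag{16}$$
The upper bounds come from summing the eigenvalue expansion. For the lower bound, write $G=\int_0^\infty e^{-tH}dt$, where the integrand has non-negative entries. The normalized first eigenvector has entries at least $cL^{-3}$, and both the first eigenvalue and the spectral gap have order $L^{-2}$. So for $t$ near a large multiple of $L^2\log L$ the first eigenvector dominates, and $e^{-tH}$ has entries at least $L^{-C}$.

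### 4.2 Global Optimality of the Candidate

To conclude anything from a violation of (13), we must exclude other solutions of (2), including those with zero or negative entries. For later use we do this for any rank. Let $b\ge r$, and let $J$ be the $b\times b$ matrix $\operatorname{diag}(I_r,0)$. In the *tiled mosaic* each vertex represents $b$ rows or $b$ columns, the edge $e$ carries the tile $(1+\xi_e)J$, and the target rank is $r$. The original mosaic is the case $b=r=1$.

**Lemma 4.** *Suppose that $\|\xi\|_\infty,\|y\|_\infty\le\eta$, and that for every set $\Gamma$ of faces there is a function $\chi$ with*
$$\chi=\psi\ \text{ on }\Gamma,\qquad\|\nabla\chi\|\le\delta\sqrt{|\Gamma|}. \tag{17}$$
*If $\eta+\delta\le c/\sqrt r$ for a small absolute constant $c$, then $x\otimes J$ is the unique solution of (2) on the tiled mosaic.*

*Proof.* Write the tiles of a feasible $X$ as $x_e(J+Z_e)$, and put $\|Z\|^2=\sum_e\|Z_e\|_F^2$. Let $Z_e'$ be the leading $r\times r$ corner of $Z_e$, and let $z_e=\operatorname{tr}Z_e'$. By (12),
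$$F(X)-F(x\otimes J)=\sum_ew_ex_e^2\|Z_e\|_F^2-2\langle\nabla\psi,z\rangle.$$
Call $e$ *bad* if $\|Z_e\|_F>1/2$. Put $\ell_e=0$ on bad edges and $\ell_e=\log\det(I_r+Z_e')$ on the others. Using the power series of the logarithm on the latter, we get in both cases
$$|\ell_e|\le2\sqrt r\|Z_e\|_F,\qquad|z_e-\ell_e|\le2\sqrt r\|Z_e\|_F^2.$$

Let $\Gamma$ be the set of faces with a bad edge, so that $|\Gamma|\le8\|Z\|^2$. On any other face the four corners of $X$ are invertible and form a matrix of rank $r$. Its Schur complement vanishes, and taking determinants gives $(\nabla^*\ell)_p=0$. Hence $\langle\nabla\psi,\ell\rangle=\langle\nabla\chi,\ell\rangle$, and
$$|\langle\nabla\psi,z\rangle|\le\|\nabla\chi\|\,\|\ell\|+2\eta\|z-\ell\|_1\le6\sqrt r(\delta+\eta)\|Z\|^2.$$
For small $c$ this yields $F(X)-F(x\otimes J)\ge\frac12\|Z\|^2$. □

### 4.3 The Mean of the Multipliers

In this subsection and the next, $\xi$ is as in Theorem 2, $L$ is large, and constants may depend on $a$. We set
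$$\eta=10\sigma\sqrt{\log L},$$
so that $\eta^2\log L$ is bounded. We use the Gaussian Poincaré and concentration inequalities [16]: a $\lambda$-Lipschitz function of $\xi$ has variance at most $\lambda^2\sigma^2$, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2\sigma^2)}$.

The quadratic term $q$ has a non-zero mean, and $G\nabla^*$ can amplify a bounded vector by a factor of order $L$. The main step is to show that this does not happen here.

**Lemma 5.** *For every face $o$ we have $|\mathbb E\psi_o|\le C\sigma$.*

*Proof.* We compare with a periodic problem, in which the mean vanishes by symmetry.

*Step 1: the torus.* Embed the grid in the square lattice on a torus of side $2L$, and extend $\xi$ by independent noise. Let $\tilde y$ be the solution of $\tilde y=\tilde\Pi(\xi+\tilde q)$, where $\tilde q=q(\xi,\tilde y)$ and $\tilde\Pi$ is the orthogonal projection onto the range of $\nabla$ on the torus. As before, $\tilde y$ is unique and 2-Lipschitz in $\xi$. Write $2\tilde y=\nabla\tilde\psi$ with $\sum_p\tilde\psi_p=0$.

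Translations and quarter turns preserve the range of $\nabla$ and act transitively on the edges. So the law of $(\xi_e,\tilde y_e)$ does not depend on $e$. Consequently $\mathbb E\tilde y_e^2\le4\sigma^2$ and $\mathbb E\tilde q$ is a constant vector. Since $\tilde\Pi\mathbf 1=0$, we get $\mathbb E\tilde y=0$ and $\mathbb E\tilde\psi=0$.

The pseudoinverse of the torus Laplacian $\nabla^*\nabla$ has diagonal entries at most $C\log L$. Thus $\tilde\psi_p$ is $C\sqrt{\log L}$-Lipschitz in $\xi$, and
$$\mathbb E\tilde\psi_p^2\le C\sigma^2\log L. \tag{18}$$

*Step 2: the difference.* Return to the square, and attach an outer node $z$ beyond each boundary edge. Let $p(z)$ be the face next to $z$. Every edge $e$ now separates two nodes $p,p'$. For a function $u$ on the nodes, $(\nabla u)_e$ is the left value minus the right value, and $\bar u_e=(u_p+u_{p'})/2$. Functions on the faces are extended by zero, with one exception: $\tilde\psi_z$ is the average of $\tilde\psi$ over the two torus faces at that boundary edge. With this choice $\tilde y=\nabla\tilde\psi/w$ on every edge of the square.

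Let $v=\psi-\tilde\psi$. By (14), $q-\tilde q=\theta\odot(y-\tilde y)$ for some $\theta$ with $\|\theta\|_\infty\le C\eta\le1/2$. Both $\xi+q-y$ and $\xi+\tilde q-\tilde y$ are annihilated by $\nabla^*$, so
$$\nabla^*\big((1-\theta)\odot\nabla v/w\big)=0\quad\text{on all faces}. \tag{19}$$
At the outer nodes, (18) gives $\mathbb Ev_z^2\le C\sigma^2\log L$.

*Step 3: a weight.* Put $g_p=G_{op}$ and $h=g^\beta$, where $\beta=1-\kappa/\log L$ and $\kappa\ge1$ is a constant chosen below. By (16), $cg\le h\le Cg$, with constants that depend on $\kappa$. For the edge $e$ between $p$ and $p'$ let
$$k_e=\max(g_p,g_{p'})^{\beta-2}(\nabla g)_e^2.$$
The inequality $1-t^\beta\le1-t$ on $[0,1]$ gives $(\nabla h)_e^2/\bar h_e\le2k_e$. Taylor's formula for $t^\beta$, together with $Hg\ge0$ and $\beta\ge1/2$, gives
$$(Hh)_p\ge\frac{\beta(1-\beta)}2\sum_{e\in p}\frac{k_e}{w_e}\ge\frac{\kappa}{4\log L}\sum_{e\in p}\frac{k_e}{w_e}. \tag{20}$$
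Summing $Hg$ over the faces shows that $\sum_zg_{p(z)}=1$. In the same way, $\sum_p(Hh)_p=\sum_zh_{p(z)}\le C$. Thus (20) implies
$$\sum_e\frac{(\nabla g)_e^2}{\bar g_e}\le C\sum_ek_e\le C\log L. \tag{21}$$

*Step 4: an energy estimate.* Pair (19) with $hv$, which vanishes at the outer nodes. On each edge, $\nabla(hv)=\bar h\nabla v+\bar v\nabla h$ and $2\bar v\nabla v=\nabla(v^2)$. We obtain
$$\sum_e\frac{(1-\theta)\bar h(\nabla v)^2}{w}+\frac12\sum_pv_p^2(Hh)_p=\frac12\sum_zv_z^2h_{p(z)}+\sum_e\frac{\theta\,\bar v\,\nabla v\,\nabla h}{w}.$$
For an absolute constant $C_1$,
$$|\theta\,\bar v\,\nabla v\,\nabla h|\le\tfrac14\bar h(\nabla v)^2+C_1\eta^2k_e(v_p^2+v_{p'}^2).$$
Choose $\kappa$ so that $\kappa\ge8C_1\eta^2\log L$ for all large $L$. By (20), the terms $v_p^2$ at faces are then absorbed by the left side. On the boundary edge at $z$ we have $k_e=h_{p(z)}$. Hence $\sum_e\bar h(\nabla v)^2\le C\sum_zh_{p(z)}v_z^2$. With $u_e^2=\mathbb E(\nabla v)_e^2$, taking expectations gives
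$$\sum_e\bar g_eu_e^2\le C\sigma^2\log L. \tag{22}$$

*Step 5: the mean.* Since $\mathbb E\tilde q$ is constant and $\nabla^*\mathbf 1=0$, (15) gives
$$\mathbb E\psi_o=\langle\nabla g,\mathbb E(q-\tilde q)\rangle.$$
By (14), $|q-\tilde q|\le C(|\xi|+|\tilde y|+|\nabla v|)|\nabla v|$ on each edge. So $\mathbb E|q_e-\tilde q_e|\le C(\sigma u_e+u_e^2)$. We apply Cauchy–Schwarz to the first term and $|\nabla g|\le2\bar g$ to the second. By (21) and (22),
$$|\mathbb E\psi_o|\le C\sigma\Big(\sum_e\frac{(\nabla g)_e^2}{\bar g_e}\Big)^{1/2}\Big(\sum_e\bar g_eu_e^2\Big)^{1/2}+C\sum_e\bar g_eu_e^2\le C\sigma^2\log L\le C\sigma.\qquad\square$$

### 4.4 The Gaussian Threshold

We use the following theorem of Bolthausen, Deuschel and Giacomin [17]. Let $\Delta=\nabla^*\nabla$ be the Dirichlet Laplacian of the $L\times L$ box, with diagonal entries $4$. The maximum of the centered Gaussian field with covariance $4\Delta^{-1}$, divided by $\log L$, tends in probability to $2\sqrt{2/\pi}$. By symmetry the same holds for the maximum absolute value.

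*Proof of Theorem 2.* All events below have probability tending to one. By Lemma 5, $|\mathbb Ey_e|\le C\sigma$. Concentration and a union bound then give $\|\xi\|_\infty,\|y\|_\infty\le\eta$. So the candidate exists, and $\rho_p=1+O(\eta)$ uniformly.

Next we verify (17). Let $\Pi_\Gamma$ be the orthogonal projection onto the $|\Gamma|$-dimensional space of vectors $\nabla\Delta^{-1}f$ with $f$ supported on $\Gamma$. Put $u=\psi-\mathbb E\psi$ and write $\Pi_\Gamma\nabla u=\nabla\chi_1$. Then $\chi_1=u$ on $\Gamma$, because
$$\langle u-\chi_1,f\rangle=\langle\nabla(u-\chi_1),\nabla\Delta^{-1}f\rangle=0$$
for all such $f$. The vector $\nabla u$ is centered and 4-Lipschitz in $\xi$, so $\mathbb E\|\nabla\chi_1\|^2\le16\sigma^2|\Gamma|$. There are at most $K^j$ sets of size $j$. By concentration, $\|\nabla\chi_1\|\le C\sigma\sqrt{|\Gamma|\log K}$ holds for all $\Gamma$ simultaneously.

Now take $\chi=\chi_1+\mathbf 1_\Gamma\,\mathbb E\psi$. By Lemma 5, (17) holds with $\delta=C\sigma\sqrt{\log K}\to0$. Lemma 4 shows that $x$ is the unique solution of (2). Therefore (4) is tight exactly when (13) holds.

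It remains to find the size of $\psi$. Let $\psi^0=G\nabla^*\xi$, so that $(\psi-\psi^0)_o=\langle\nabla g,q\rangle$. We have $\|\nabla g\|^2\le2g_o\le C\log L$, and $q$ is $C\eta$-Lipschitz in $\xi$. Hence $(\psi-\psi^0)_o$ is $C$-Lipschitz in $\xi$, and its mean is $O(\sigma)$ by Lemma 5. Concentration gives
$$\|\psi-\psi^0\|_\infty\le C\sigma\sqrt{\log L}\to0.$$

The field $\psi^0$ is Gaussian with covariance $\sigma^2G\Delta G$. Since $\Delta\preceq2H$, we have $G\Delta G\preceq2G\preceq4\Delta^{-1}$. For a lower bound, let $\phi$ be supported on the $(L-2)^2$ faces without a boundary edge. Then $\Delta\phi=2H\phi$, so for every $f$
$$\|\nabla Gf\|^2\ge2\langle\nabla Gf,\nabla\phi\rangle-\|\nabla\phi\|^2=4\langle f,\phi\rangle-\|\nabla\phi\|^2.$$
Maximizing over $\phi$ gives $G\Delta G\succeq4\Delta_0^{-1}$, where $\Delta_0$ is the Dirichlet Laplacian of the inner box and its inverse is padded with zeros.

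By Anderson's inequality [18], the maximum norm of a centered Gaussian vector is stochastically increasing in its covariance. Applying [17] to both boxes, and using $\log K=2\log L$, we conclude that
$$\max_p|\psi_p|/\rho_p\ \longrightarrow\ a\sqrt{2/\pi}\quad\text{in probability}. \tag{23}$$
Comparison with (13) completes the proof. □

### 4.5 Worst Case Noise

Structured noise breaks the relaxation much earlier, whatever the rank and the size of the overlaps.

**Theorem 3.** *(i) For $b=r=1$, the relaxation is tight whenever $\|\xi\|_\infty\le c/L$, where $c$ is an absolute constant.*

*(ii) Let $b\ge r\ge1$ and $t>2$. For all sufficiently large $L$ there is noise with $\|\xi\|_\infty\le t/L$ such that the noise free matrix is the unique solution of (2) on the tiled mosaic, but (4) is not tight.*

*Proof.* (i) Take $\eta=\eta_0$. We have $\|y\|\le2\|\xi\|\le4c$, so the candidate exists, and $\|q\|_1\le Cc^2$. The vector $\nabla g/w$ is a unit electrical current, so $\|\nabla g\|_\infty\le2$. Pairing $Hg$ with $g/(1+g)$ gives
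$$\sum_e\frac{(\nabla g)_e^2}{w_e(1+g_p)(1+g_{p'})}\le1.$$
By Cauchy–Schwarz and (16), $\|\nabla g\|_1\le CL$. Hence $|\psi_o|=|\langle\nabla g,\xi+q\rangle|\le Cc$ for every $o$, and (13) holds when $c$ is small.

(ii) Let
$$\psi_p=\frac tL\min(p_1,\,p_2,\,L+1-p_1,\,L+1-p_2),\qquad\xi=\nabla\psi/w,\qquad\eta=t/L.$$
Then $y=\xi$ solves (15), the candidate is $x=\mathbf 1$, and $\max_p\psi_p\ge t/2>1$.

To verify (17), define $\zeta_o(p)=\max\big(0,\,1-2\log(1+|p-o|)/\log L\big)$ on $\mathbb Z^2$. This function is supported on at most $CL$ points and satisfies $\|\nabla\zeta_o\|^2\le C/\log L$. The function $\chi=\psi\cdot\max_{o\in\Gamma}\zeta_o$ agrees with $\psi$ on $\Gamma$, and
$$\|\nabla\chi\|^2\le Ct^2|\Gamma|\,(1/\log L+1/L).$$
By Lemma 4, $\mathbf 1\otimes J$ is the unique solution of (2) for large $L$. Its value is $rF(\mathbf 1)$, where $F$ refers to the untiled mosaic.

Since (13) fails, the untiled problem has a point $x'$ with $f_{\mathcal R}(x')<F(\mathbf 1)$. The function $Y\mapsto\varphi(Y\otimes J)/r$, with $\varphi$ the rank $r$ envelope, is convex and equals $\|Y\|_F^2$ when $\operatorname{rank}(Y)\le1$. It therefore lies below the rank one envelope. Thus the tiled relaxation has value at most $rf_{\mathcal R}(x')<rF(\mathbf 1)$ at $x'\otimes J$. □

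## 5 Stronger Relaxations

In this section $b=r=1$. We consider two ways of strengthening (4).

### 5.1 The Trust Region Formulation

A step of the trust region method of [3], applied on the blocks, minimizes
$$F(X)+(1+\lambda)\sum_p\mathcal R(\mathcal P_pX)+\lambda\sum_p\|\mathcal P_p(X-X_k)\|_F^2.$$
Up to scaling and a constant, this is (4) with data $(M+\lambda X_k)/(1+\lambda)$. When $X_k=x$, the residual and the multipliers at $x$ are divided by $1+\lambda$. So $x$ is a fixed point if and only if $1+\lambda\ge\max_p|\psi_p|/\rho_p$. Under the assumptions of Theorem 2, (23) shows that the smallest such $\lambda\ge0$ tends in probability to $\max(0,\,a\sqrt{2/\pi}-1)$. Being a fixed point does not by itself certify global optimality.

### 5.2 Block-Separable Bounds

To retain a certificate, one can instead let the blocks exchange non-linear multipliers. Let $h_p$ be arbitrary real functions on $2\times2$ matrices such that $\sum_ph_p(\mathcal P_pX)=F(X)$ for all $X$. Then
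$$\sum_p\inf\{h_p(Y):\det Y=0\} \tag{24}$$
is a lower bound for (2). Let $F_{\rm sep}$ be the supremum of (24) over all such splittings. The Lagrangian dual of (4) is a bound of this form. Every certificate of the sparse moment-SOS hierarchy [19, 20] with the blocks as cliques also gives one, whatever its order. The proof below uses the doubling argument of Hyers [21] for approximately additive functions.

**Theorem 4.** *There is an absolute constant $C_0$ such that, whenever the candidate $x$ exists and $F_{\rm sep}=F(x)$, we have $\|\psi\|_\infty\le C_0$. Consequently $F_{\rm sep}$ is strictly below the optimal value of (2) in the following two cases:*

- *with probability tending to one in Theorem 2, if $a>C_0\sqrt{\pi/2}$;*
- *for the noise in Theorem 3(ii) with $b=r=1$, if $t>2C_0$.*

*Proof.* Choose a splitting whose bound is at least $F(x)-\epsilon$. Subtract constants so that $F$ and all the $h_p$ vanish at $x$. The infima in (24) are then non-positive, and their sum is at least $-\epsilon$.

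Use the variables $z_e=X_e/x_e$. Two distinct entries share at most one block, so the mixed differences of $h_p$ equal those of $F$, which are zero. Hence $h_p=\sum_{e\in p}u_{pe}(z_e)$ with $u_{pe}(1)=0$, and by (12)
$$\sum_{p\ni e}u_{pe}(t)=w_ex_e^2(t-1)^2-2(\nabla\psi)_e(t-1). \tag{25}$$

Fix $e\in p$. Let $e'$ and $e''$ be the other entries of $p$ in the row and in the column of $e$. Multiply that entire row of $x$ by $\alpha$ and that entire column by $\beta$, where $\alpha,\beta\in[0,2]$. All blocks remain singular. The indicator of a row or of a column is annihilated by $\nabla^*$, so the terms of $F$ that are linear in $(\alpha-1,\beta-1)$ cancel. Thus $F\le CD$ at this point, where $D=(\alpha-1)^2+(\beta-1)^2$. The other blocks contribute at least $-\epsilon$ in total, and $h_p\ge-\epsilon$. Therefore
$$|u_{pe}(\alpha\beta)+u_{pe'}(\alpha)+u_{pe''}(\beta)|\le CD+\epsilon. \tag{26}$$
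Subtracting the cases $(\alpha,1)$ and $(1,\beta)$, we find for $u=u_{pe}$ that
$$|u(\alpha\beta)-u(\alpha)-u(\beta)|\le CD+3\epsilon.$$

The choice $(\alpha,\beta)=(0,2)$ gives $|u(2)|\le C+3\epsilon$. With $t_j=2^{2^{-j}}$, the choice $\alpha=\beta=t_j$ gives
$$|u(t_{j-1})-2u(t_j)|\le C4^{-j}+3\epsilon.$$
Multiplying by $2^{j-1}$ and summing over $j\le k$ yields $2^k|u(t_k)|\le C+C2^k\epsilon$.

For each $k$, take a splitting with $\epsilon=4^{-k}$. The numbers $u_{pe}(t_k)/\log t_k$ are bounded by an absolute constant, so along a subsequence they all converge, to limits $v_{pe}$. By (26) at $(t_k,1)$ and $(1,t_k)$, we have $v_{pe'}=v_{pe''}=-v_{pe}$. Hence $v_{pe}=s_{pe}v_p$ for some $v_p$ with $|v_p|\le C$.

In the limit, (25) gives $\nabla v=-2\nabla\psi$. Since $\nabla$ is injective, $\psi=-v/2$, which proves the bound. The two consequences follow from (23) and from $\max_p\psi_p\ge t/2$, because in both cases $x$ solves (2). □

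Theorem 4 does not cover relaxations with cliques larger than the blocks. The sharp constant in Theorem 2 is proved only for the constant rank one signal on $2\times2$ blocks. We do not know the Gaussian threshold for mosaics of higher rank or with a varying signal.
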